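\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Edge}{Edge}
\DeclareMathOperator{\Pair}{Pair}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\SDP}{\mathrm{sdp}}
\newcommand{\trn}[1]{\|#1\|_{\mathrm{tr}}}

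\begin{document}

\title[The Max-Cut SDP of random regular graphs]
{The exponent two fifths in the Max-Cut semidefinite relaxation of random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $d\ge3$. We prove that, with probability tending to one, every optimal solution of the Max-Cut semidefinite relaxation of a random $d$-regular graph on $n$ vertices has rank at least $n^{2/5-o(1)}$, and that its effective dimension is $n^{2/5+o(1)}$. The optimal value falls short of the eigenvalue bound by $n^{3/5+o(1)}$. When the rank is restricted to $k\le n^{2/5}$, the shortfall is $n^{1+o(1)}/k$. The proof uses random switchings to control the diagonals of all matrices supported near the spectral edge at once.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A solution of the semidefinite relaxation of Max-Cut places the vertices of a graph on a sphere whose dimension is not fixed in advance. How many dimensions does an optimal solution use when the graph is sparse and random? We show that a random regular graph of any fixed degree forces at least $n^{2/5-o(1)}$ dimensions, and that $n^{2/5+o(1)}$ dimensions carry almost all the mass of every optimum.

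Let $G$ be a $d$-regular graph on $[n]$, with adjacency matrix $A$ and Laplacian $L=dI-A$. Write $\Ell_n=\{X\succeq0:\diag X=\onevec\}$ for the elliptope, and put
\[
 \SDP_k(G)=\max\bigl\{\tfrac14\langle L,X\rangle:X\in\Ell_n,\ \rank X\le k\bigr\}.
\]
Then $\SDP_1(G)$ is the size of a maximum cut, and $\SDP(G)=\SDP_n(G)$ is the value of the Goemans--Williamson relaxation \cite{GW95}. The \emph{optimal rank} $\rho(G)$ is the least $k$ with $\SDP_k(G)=\SDP(G)$. It is at most $\sqrt{2n}$, by the theorem of Barvinok \cite{Bar95} and Pataki \cite{Pat98}.

Bhardwaj and Narayanan \cite{BN26} show that unweighted graphs attain the Barvinok--Pataki bound, and ask what happens for random graphs. For the dense graph $G(n,\frac12)$ they prove $\rho\ge n^{1/7-o(1)}$ and conjecture the exponent $2/5$. This exponent was predicted for Gaussian spin glasses with infinitely many components by Hastings \cite{Has00} and by Aspelmeier and Moore \cite{AM04}. Braun and Aspelmeier \cite{BA06} studied the corresponding question numerically for spin glasses of bounded connectivity. Esfandiari and Hajiaghayi \cite{EH26} recently proved the Gaussian prediction, with the exact constant. Their argument covers orthogonally invariant objectives and certain objectives with Gaussian smoothing.

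We consider graphs of bounded degree, which have neither kind of structure. In the three theorems below, $d\ge3$ and $0<\varepsilon<1/10$ are fixed, $dn$ is even, and $G$ is a uniformly random simple $d$-regular graph on $[n]$.

\begin{theorem}\label{thm:rank}
With probability tending to one, $\rho(G)\ge n^{2/5-\varepsilon}$. More precisely, every optimal solution $X$, with eigenvalues $x_1\ge\dots\ge x_n$, satisfies
\[
 n^{2/5-\varepsilon}\le\frac{(\tr X)^2}{\|X\|_F^2}\le n^{2/5+\varepsilon},
 \qquad
 \sum_{k\le n^{2/5-\varepsilon}}x_k+\sum_{k>n^{2/5+\varepsilon}}x_k\le n^{-\varepsilon/3}\tr X .
\]
\end{theorem}

The ratio $(\tr X)^2/\|X\|_F^2$ is the effective dimension of $X$, and is at most its rank. The theorem determines the exponent of the effective dimension. For the exact rank it gives only the lower bound, because we do not exclude further eigenvalues of negligible total mass.

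We also determine the cost of every rank restriction.

\begin{theorem}\label{thm:value}
With probability tending to one, simultaneously for all $1\le k\le n$,
\[
 \frac{n^{1-\varepsilon}}{\min\{k,n^{2/5}\}}
 \le\frac n4\bigl(d+2\sqrt{d-1}\bigr)-\SDP_k(G)
 \le\frac{n^{1+\varepsilon}}{\min\{k,n^{2/5}\}} .
\]
\end{theorem}

The leading term of $\SDP(G)$ was found by Montanari and Sen \cite{MS16}, from Friedman's theorem \cite{Fri08} and the Gaussian waves of \cite{CGHV15}. The case $k=n$ of Theorem~\ref{thm:value} gives the exponent of the next term. The eigenvalue bound $\frac n4\lambda_{\max}(L)$ of \cite{MP90} is within $n^{1/3+o(1)}$ of the leading term \cite{HMY24}, so the relaxation improves on that bound by $n^{3/5+o(1)}$. On any graph of bounded degree, restricting the rank to $k$ loses $O(n/k)$ \cite{MS16,MMMO17}. The theorem shows that this is sharp up to a factor $n^{o(1)}$, for almost all $d$-regular graphs and all $k\le n^{2/5-\varepsilon}$.

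Both results rest on one inequality. Put $\lambda_*=2\sqrt{d-1}$ and $H=\lambda_*I+A$, so that
\[
 \tfrac14\langle L,X\rangle=\tfrac n4(d+\lambda_*)-\tfrac14\langle H,X\rangle\qquad(X\in\Ell_n).
\]

\begin{theorem}\label{thm:ineq}
With probability tending to one, every $X\in\Ell_n$ satisfies
\[
 \langle H,X\rangle\ge n^{-\varepsilon}\max\bigl\{\|X\|_F^2/n,\ n^{3/5}\bigr\}.
\]
\end{theorem}

The two costs behind the exponent are those identified in \cite{AM04}. Spreading a solution over $k$ eigenvectors costs $(k/n)^{2/3}$ per vertex, and making its diagonal constant should cost $1/k$. The difficulty is to prove the second statement for every $X$, including matrices chosen after the graph is seen. The proof in \cite{BN26} replaces the many small entries of a dense matrix by Gaussians. The proof in \cite{EH26} represents the eigenvectors by independent Gaussian rows. Neither step is available at fixed degree. Backhausz and Szegedy \cite{BS19} show that individual almost eigenvectors of random regular graphs are approximately Gaussian, and He, Huang and Yau \cite{HHY25} treat a fixed number of edge eigenvectors. Here we need all subspaces of polynomial dimension, with polynomial accuracy.

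Our approach is to move the graph and carry the matrix with it. A vector near the spectral edge defines a message on each half-edge, and its squared entries are governed by the products of opposite messages. We show that opposite messages behave like independent samples. To do so, we switch a small fraction of the edges and transport the messages by a non-backtracking resolvent. Seen from the initial graph, the removed edges are a random sample of edges. Seen from the final graph, they are essentially independent random pairs of half-edges. The second view gives a bound that is uniform over all matrices in a trace-norm ball.

Resolvent expansions under switchings come from the work on local laws \cite{BHY19,HY24,HMY24}, whose conclusions we use. Symmetrization over a trace-norm ball is used for Gaussian rows in \cite{EH26}. The new steps are the transport estimate and the comparison of the two views.

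Section~\ref{sec:edge} introduces the messages. Sections~\ref{sec:one} and~\ref{sec:many} follow them through one switching and through many, and bound the fluctuation of the diagonal from above. Section~\ref{sec:diag} proves the lower bound on this fluctuation. Section~\ref{sec:proofs} deduces the three theorems and states the remaining question.

\section{The spectral edge}\label{sec:edge}

Constants $C$ depend only on $d$. We write $x\lesssim y$ if $x\le n^{o(1)}y$, where the $o(1)$ is deterministic and uniform in all parameters not declared fixed. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\trn{\cdot}$ is the trace norm, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix. For a matrix $T$ of order $N$ and a permutation $\iota$, we often use $\sum_a|T_{a,\iota a}|\le\trn T$ and $\|T\|_1\le N\|T\|_F$. The all-ones matrix is $J$. For a vector $x$ whose entries have mean $\bar x$, put $\osc(x)=\|x-\bar x\onevec\|_1$. This is at most $2\|x-c\onevec\|_1$ for every $c$.

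We work in the configuration model. There are $N=dn$ half-edges, $d$ at each vertex, and $S\in\{0,1\}^{N\times n}$ is their incidence matrix. A perfect matching $\iota$ of the half-edges is identified with its permutation matrix. We write $\bar a=\iota a$, and then $A=S^\top\iota S$. From now on $\iota$ is uniform. Its graph is simple with probability bounded away from zero, and is uniform conditionally on being simple \cite{Bol80}.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the $n$-quantiles of the Kesten--McKay law $\mu_d$, whose density is comparable to $(\lambda_*^2-x^2)_+^{1/2}$. Our random matrix input is the following. Part (i) is the rigidity theorem of Huang, McKenzie and Yau. Parts (ii) and (iii) are the delocalization theorem and the entrywise local law of Huang and Yau, the latter applied to edges with tree neighbourhoods.

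\begin{theorem}[\cite{HMY24,HY24}]\label{thm:input}
Fix $d\ge3$ and $\delta>0$. With probability $1-O(n^{-1+\delta})$, a uniform simple $d$-regular graph has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\lambda_k-\gamma_k|\le n^{-2/3+\delta}\min\{k,n+1-k\}^{-1/3}$ for $2\le k\le n$.
\item All entries of all unit eigenvectors are at most $n^{-1/2+\delta}$ in absolute value.
\item For all but $n^\delta$ edges $ij$, the submatrix of $(zI+A)^{-1}$ on $\{i,j\}$ is within $o(1)$ of the corresponding submatrix for the infinite $d$-regular tree, uniformly in $|z|\le2d$ with $\Im z\ge n^{-9/10}$.
\end{enumerate}
\end{theorem}

Let $\delta$ tend to zero sufficiently slowly, and let $\Omega$ be the set of matchings whose graph is simple and has these properties. On $\Omega$ we have $H\succeq-n^{-2/3+o(1)}I$, and the norm of $A$ on $\onevec^\perp$ is $\lambda_*+o(1)<d$. If $P_s$ denotes the spectral projector of $H$ for $(-\infty,s]$, then
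\begin{equation}\label{eq:count}
 \rank P_s\le Cns^{3/2}\qquad(s\ge n^{-1/2}).
\end{equation}

A \emph{scale} is a number $D=2^kn^{-2/5}\le D_0$, where $k\ge0$ is an integer and $D_0>0$ is a small constant. For complex $z$ with $|z-\lambda_*-D|\le D/2$, define $t$ and $\zeta$ by
\[
 z=(d-1)t+t^{-1},\qquad |t|<t_0:=(d-1)^{-1/2},\qquad \zeta=(d-1)t^2+t^{-2}.
\]
Then $|t-t_0|+|\zeta-d|\le C\sqrt D$. We choose $D_0$ so that $|\zeta-d|\le(d-\lambda_*)/2$. For $\iota\in\Omega$ put
\[
 \Gamma=\frac{1-t^2}{t}(zI+A)^{-1},\qquad \Sigma=I-t\iota,\qquad
 \Phi=\Sigma^{-1}S,\qquad R=\Phi\Gamma\Phi^\top-\Sigma^{-1}.
\]
If $a$ lies at $i$ and $\bar a$ lies at $j$, then $(\Phi x)_a=(x_i+tx_j)/(1-t^2)$. This is the message of $x$ on $a$. The matrix $\Gamma^{-1}=S^\top\Sigma^{-1}S-(d-1)I$ is the Bethe Hessian \cite{SKZ14}. The Woodbury formula gives the following form of the Ihara--Bass relation \cite{Bas92}:
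\begin{equation}\label{eq:bass}
 R=\Bigl(\frac{SS^\top}{d-1}-I+t\iota\Bigr)^{-1},\qquad
 RS=(d-1)\Phi\Gamma,\qquad S^\top\Phi\Gamma=I+(d-1)\Gamma .
\end{equation}

Put $\psi=(n\sqrt D)^{-1/2}$. Since $D\ge n^{-2/5}$, we have $(nD)^{-1}\le\psi\le D$. Expanding in eigenvectors and using (i) and (ii) gives
\begin{equation}\label{eq:basic}
 \|\Gamma\|\le C/D,\qquad|\Gamma_{ij}|\lesssim1,\qquad\|\Gamma e_i\|^2\lesssim D^{-1/2},\qquad
 |n^{-1}\tr\Gamma-1|\lesssim(nD)^{-1}.
\end{equation}
The first three bounds hold for $R$ as well. In particular, $\|R\|_F^2/N^2\lesssim\psi^2$.

On the tree, $\Gamma_{ii}=1$ and $\Gamma_{ij}=-t$ for adjacent $i,j$. Since
\begin{equation}\label{eq:block}
 \Sigma R\Sigma=S\Gamma S^\top-\Sigma,
\end{equation}
the submatrix of $R$ on $\{a,\bar a\}$ measures the deviation from these values. By (iii), it is $o(1)$ for all but $n^{o(1)}$ half-edges $a$. This holds on the whole disc of allowed $z$: we may conjugate $z$, and moving it by $n^{-9/10}$ changes the resolvent by at most $Cn^{-9/10}D^{-2}=o(1)$.

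Messages are useful because they determine diagonals. For a symmetric matrix $Y$,
\[
 (1-t^2)^2(\Phi Y\Phi^\top)_{a\bar a}=(1+t^2)Y_{ij}+tY_{ii}+tY_{jj}.
\]
Summing over the half-edges at $i$ and using $(1+t^2)z=t(d+\zeta)$, we obtain
\begin{equation}\label{eq:vertex}
 (1-t^2)^2\sum_{a\text{ at }i}(\Phi Y\Phi^\top)_{a\bar a}
 =(1+t^2)\bigl((zI+A)Y\bigr)_{ii}-t\bigl((\zeta I-A)\diag Y\bigr)_i .
\end{equation}
The same computation gives
\begin{equation}\label{eq:iota}
 (1-t^2)^2\,\Phi^\top\iota\Phi=(1+t^2)(zI+A)+t(d-\zeta)I .
\end{equation}

Except in Lemma~\ref{lem:meansquare} and the contour integral that follows it, we take $z=\lambda_*+D$. For a real symmetric matrix $M$ of order $n$, define
\[
 F=D\Phi\Gamma,\qquad Y=D^2\Gamma M\Gamma,\qquad Z=FMF^\top=\Phi Y\Phi^\top,\qquad w=(Z_{a\bar a})_{a\in[N]} .
\]
These objects, and $R$, are set to zero when $\iota\notin\Omega$. We write $F(\iota)$, $w(\iota)$, and so on when the matching varies. The parameter $M$ is always held fixed as it does. By \eqref{eq:basic}, \eqref{eq:iota} and $A\onevec=d\onevec$,
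\begin{equation}\label{eq:F}
 \|F\|\le C,\qquad\|F^\top e_a\|^2\lesssim D^{3/2},\qquad
 \|\Phi^\top\iota F\|\le C\sqrt D,\qquad\|JF\|/N\le CD .
\end{equation}
Every symmetric $Y$ with $Y=P_DYP_D$ arises in this way, from $M=D^{-2}\Gamma^{-1}Y\Gamma^{-1}$. The Frobenius and trace norms of this $M$ are at most $C$ times those of $Y$.

\begin{lemma}[Messages and diagonals]\label{lem:diag}
Let $\iota\in\Omega$ and $c_0=(1-t_0^2)^2/t_0$. For all $x\in\R^n$ and all symmetric $M$,
\begin{gather}
 \osc(x)\lesssim\|(dI-A)x\|_1\le2d\osc(x),\label{eq:poincare}\\
 \|(dI-A)\diag Y+c_0S^\top w\|_1+\Bigl|\sum_aw_a\Bigr|\le C\sqrt D\trn M,\label{eq:laplace}\\
 \osc(\diag Y)+\osc(\diag Z)\lesssim\|w\|_1+\sqrt D\trn M .\label{eq:osc}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:poincare}, assume $x\perp\onevec$. The spectral gap gives $\|(A/d)^kx\|_1\le\|x\|_1/2$ for some $k\le C\log n$. Since $A/d$ is a contraction in $\ell^1$, telescoping gives $\|x\|_1\le2k\|(I-A/d)x\|_1$. The second inequality is immediate.

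The first term in \eqref{eq:laplace} is bounded by \eqref{eq:vertex}, since $\trn{(zI+A)Y}\le CD\trn M$ and $t,\zeta$ are within $C\sqrt D$ of $t_0,d$. The second term equals $|\tr(D\Gamma\Phi^\top\iota FM)|$ and is bounded by \eqref{eq:F}.

These two estimates give \eqref{eq:osc} for $Y$. Finally, $S=\Sigma\Phi$ gives
\begin{equation}\label{eq:YZ}
 Y_{ii}=Z_{aa}-2tZ_{a\bar a}+t^2Z_{\bar a\bar a}\qquad(a\text{ at }i).
\end{equation}
Hence $(1-t^4)Z_{aa}=Y_{ii}-t^2Y_{jj}+2t(1-t^2)w_a$, which proves \eqref{eq:osc} for $Z$.
\end{proof}

\section{One switching}\label{sec:one}

Choose half-edges $a,c$ independently and uniformly. Let $\sigma$ be the transposition $(a\,c)$, or the identity if $a=c$, and put $\iota'=\sigma\iota\sigma$. Then $(\iota,a,c)$ and $(\iota',a,c)$ have the same law. Primes indicate quantities computed from $\iota'$, bars refer to $\iota$, and $\E'$ denotes expectation over $(a,c)$ alone.

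Call the move \emph{good} if $\iota,\iota'\in\Omega$ and $c\notin\{a,\bar a\}$. Call it \emph{exceptional} if it is not good but at least one of $\iota,\iota'$ lies in $\Omega$. Let $\kappa(\iota)$ be the conditional probability of an exceptional move. Given a simple graph and $a$, at most $C$ choices of $c$ destroy simplicity. Theorem~\ref{thm:input} and the symmetry between $\iota$ and $\iota'$ therefore give
\begin{equation}\label{eq:kappa}
 \E\kappa\lesssim1/n .
\end{equation}

Put $\Lambda=\{a,\bar a,c,\bar c\}$, $p=e_a-e_c$, $q=e_{\bar a}-e_{\bar c}$ and $\Delta=t(pq^\top+qp^\top)$. A subscript $\Lambda$ denotes a principal submatrix of a square matrix, or the corresponding rows of a vector or rectangular matrix. For a good move, $\iota'c=\bar a$ and $t(\iota-\iota')=\Delta$. Thus \eqref{eq:bass} gives
\begin{equation}\label{eq:resolvent}
 R'=R+R'\Delta R=R+R\Theta R,\qquad F'=F+R'\Delta F=F+R\Theta F,
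\end{equation}
where $\Theta=\Delta+\Delta R'\Delta$. This matrix is supported on $\Lambda\times\Lambda$, and $\|\Theta\|\lesssim1$.

We first sharpen the local law in mean square. Estimates of this kind appear in \cite{HMY24}. We need a form that also controls the upper tail, so we include a proof.

\begin{lemma}\label{lem:meansquare}
Let $|z-\lambda_*-D|\le D/2$ and $V=N^{-1}\sum_b(|R_{bb}|^2+|R_{b\bar b}|^2)$. There is a deterministic $\Psi\lesssim\psi^2$ such that $\E(V-\Psi)_+\lesssim1/n$. In particular, $\E V\lesssim\psi^2$.
\end{lemma}

\begin{proof}
Put $U=N^{-1}\sum_b|R_{b\bar b}|^2$. Below, $\Psi_0=n^{o(1)}\psi^2$ is chosen to dominate all error terms of that order.

Apply \eqref{eq:vertex} with $\Gamma$ in place of $Y$. It shows that $(\zeta I-A)\diag\Gamma$ is a constant vector plus a bounded multiple of $S^\top(R_{b\bar b})_b$. The matrix $\zeta I-A$ has a bounded inverse on $\onevec^\perp$, and \eqref{eq:basic} controls the mean of $\diag\Gamma$. So the mean square of $\Gamma_{ii}-1$ is at most $CU+\Psi_0$. By \eqref{eq:block}, $\Gamma_{ii}-1=R_{bb}-2tR_{b\bar b}+t^2R_{\bar b\bar b}$ for $b$ at $i$. As $|t|^2\le1/2$, we conclude that
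\begin{equation}\label{eq:VU}
 V\le C(U+\Psi_0).
\end{equation}

The matrix $R_\Lambda$ consists of two uniformly chosen edge blocks and of entries indexed by uniform pairs. All entries are $\lesssim1$, and all but $n^{o(1)}$ edge blocks are $o(1)$. Hence
\[
 \E'\|R_\Lambda\|^4\le o(1)U+\Psi_0 .
\]
For a good move, \eqref{eq:resolvent} gives
\begin{equation}\label{eq:self}
 |R_{a\bar a}|^2\le2|R'_{a,\iota'c}|^2+C\|R_\Lambda\|^4+C\|R'_\Lambda\|^4 .
\end{equation}
Given $\iota'$, the pair $(a,\iota'c)$ is uniform, so the first term has conditional mean at most $\Psi_0$. A good move also satisfies $|R'_{b\bar b}-R_{b\bar b}|\lesssim\sum_{s\in\Lambda}|R_{bs}|$, and it changes the partners of only four half-edges. Therefore $U\le2U'+\Psi_0$. Equivalently, $W=U+\Psi_0$ satisfies $W\le2W'$.

Fix $\delta>0$ and let $h(x)=\min\{1,(x/(n^{2\delta}\Psi_0))^{1/\delta}\}$, so that $h(W)\le2^{1/\delta}h(W')$ for a good move. Multiply \eqref{eq:self} by $h(W)$ and take expectations, conditioning on $\iota'$ in the primed terms. Exceptional moves are bounded by \eqref{eq:kappa}. We get
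\[
 \E[Wh(W)]\le C_\delta\,\E\bigl[(\Psi_0+o(1)W)h(W)\bigr]+n^{-1+o(1)} .
\]
Distinguishing whether or not $W\ge n^\delta\Psi_0$ shows that $\Psi_0h(W)\le n^{-\delta}Wh(W)+1/n$. Hence $\E[Wh(W)]\lesssim1/n$, and so $\E(W-n^{2\delta}\Psi_0)_+\lesssim1/n$. Let $\delta$ tend to zero slowly and use \eqref{eq:VU}.
\end{proof}

\begin{corollary}\label{cor:powers}
Let $z=\lambda_*+D$ and $s_3=\int(z+x)^{-3}\,d\mu_d(x)$. Then
\[
 \E\Bigl[\mathbf 1_\Omega\sum_i\bigl([(zI+A)^{-3}]_{ii}-s_3\bigr)^2\Bigr]\lesssim n\psi^2D^{-4},
 \qquad
 \E\sum_b|(R^2)_{b\bar b}|\lesssim n .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:block} and Lemma~\ref{lem:meansquare}, the edge blocks of the resolvent differ from their tree values by $\lesssim\psi$ in root mean square. This holds at every point of the circle of radius $D/2$ about $z$. Cauchy's formula gives the bound $\psi D^{1-k}$ for the $k$-th power of the resolvent, $k=2,3$. The case $k=3$ is the first claim.

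The matrix $\Phi^\top\Phi$ is a combination of $I$ and $\Gamma^{-1}$ with bounded coefficients. So $R^2$ is a bounded multiple of $\Phi\Gamma^2\Phi^\top$ plus a matrix with entries $\lesssim1$. By the case $k=2$, the numbers $(\Phi\Gamma^2\Phi^\top)_{b\bar b}$ differ from their average by $\lesssim\psi/D\le1$ in root mean square. By \eqref{eq:iota}, the absolute value of that average is at most $C(\tr\Gamma+\sqrt D\tr\Gamma^2)/N\lesssim1$.
\end{proof}

Now put
\[
 \|M\|_D=\|M\|_F+\sqrt D\trn M,\qquad K(\iota)=1+\max_{\|M\|_D\le1}\|w\|_1 .
\]
Trivially $K\le CD^{-1/2}$, and our first goal is $\E K\lesssim1$. Write $\bar Z=\tr Z/N$, and let
\[
 Z[a,b]=\begin{pmatrix}Z_{aa}-\bar Z&Z_{ab}\\Z_{ab}&Z_{bb}-\bar Z\end{pmatrix}.
\]
The next lemma says that $w$ and $F$ change little during the first $n\sqrt D$ switchings. It also says that the two messages on an edge are almost unaffected when that edge itself is switched.

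\begin{lemma}[The effect of a move]\label{lem:step}
We have
\begin{gather}
 \E\max_{\|M\|_D\le1}\|\E'w'-w\|_1\lesssim\frac{\E K}{n\sqrt D},\label{eq:drift}\\
 \E\|\E'F'-F\|+\E\max_{\|M\|_F\le1}\E'\|(F'-F)M\|_F^2\lesssim\frac1{n\sqrt D},\label{eq:field}\\
 \E\max_{\trn M\le1}\E'\bigl\|Z'[a,\iota'c]-Z[a,\bar a]\bigr\|\lesssim\frac{\sqrt D}n .\label{eq:cavity}
\end{gather}
\end{lemma}

\begin{proof}
For every matching, $\|w\|_1\le C\trn M$, $\|F\|\le C$ and $|Z_{ab}|\lesssim D^{3/2}\trn M$. By \eqref{eq:kappa}, exceptional moves therefore contribute no more than the stated bounds. It remains to treat good moves from a fixed $\iota\in\Omega$.

Put $\xi=\|R'_\Lambda\|$ for a good move. For any other move put $\xi=1$ and $\Theta=0$. In all cases $\|\Theta-\Delta\|\le C\xi$ and $\xi\lesssim1$. For a good move, \eqref{eq:resolvent} gives $\xi\lesssim\|R_\Lambda\|$. Thus
\[
 (\E'\xi^2)^{1/2}\lesssim\psi\chi,\qquad\text{where }\ \chi=1+\bigl((V-\Psi)_++\kappa\bigr)/\psi^2 .
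\]
Lemma~\ref{lem:meansquare} and \eqref{eq:kappa} give $\E(\chi-1)\lesssim\sqrt D$. Since $1\le K\le CD^{-1/2}$,
\begin{equation}\label{eq:chi}
 \E\chi\lesssim1,\qquad\E[\chi K]\lesssim\E K .
\end{equation}
For $x\in\R^N$ and $y\in\R^n$ we have $\E'\|x_\Lambda\|^2\le4\|x\|^2/N$ and $\|(Fy)_\Lambda\|\lesssim D^{3/4}\|y\|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
 N\,\E'\bigl[\xi\,\|x_\Lambda\|\,\|(Fy)_\Lambda\|\bigr]\lesssim\chi\sqrt D\,\|x\|\,\|y\| .
\end{equation}
If $M=\sum_k\theta_ky_ky_k^\top$ is a spectral decomposition, then $\|Z_\Lambda\|\le\sum_k|\theta_k|\|(Fy_k)_\Lambda\|^2$. Hence
\begin{equation}\label{eq:Zloc}
 N\,\E'\|Z_\Lambda\|\le C\trn M,\qquad N\,\E'\bigl[\xi\|Z_\Lambda\|\bigr]\lesssim\chi\sqrt D\trn M .
\end{equation}

\smallskip
\noindent\emph{1. The change in $F$.}
Let $T=N\E'\Theta$. Direct computation gives $N\E'\Delta=4t(\iota-J/N)$, and \eqref{eq:key} gives $\|(T-N\E'\Delta)F\|\lesssim\chi\sqrt D$. Since $R=D^{-1}F\Phi^\top-\Sigma^{-1}$, the bounds \eqref{eq:F} yield
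\begin{equation}\label{eq:linear}
 RTF=FB_1+B_2,\qquad\|B_1\|\lesssim\chi D^{-1/2},\qquad\|B_2\|\lesssim\chi,
\end{equation}
where $B_1=D^{-1}\Phi^\top TF$ and $B_2=-\Sigma^{-1}TF$. This bounds the first term in \eqref{eq:field}. For the second, average the inequality $\|R\Theta FM\|_F^2\lesssim D^{-1/2}\|(FM)_\Lambda\|_F^2$ over the move.

\smallskip
\noindent\emph{2. The switched edge.}
For a good move, $F'_\Lambda=(I+R'_\Lambda\Delta_\Lambda)F_\Lambda$, so $\|Z'_\Lambda-Z_\Lambda\|\lesssim\xi\|Z_\Lambda\|$. Also $\|F'-F\|\lesssim D^{-1/4}D^{3/4}$, so $N|\bar Z'-\bar Z|\lesssim\sqrt D\trn M$. Since $\iota'c=\bar a$, estimate \eqref{eq:cavity} follows from \eqref{eq:Zloc} and \eqref{eq:chi}.

\smallskip
\noindent\emph{3. The drift of $w$.}
Let $\|M\|_D\le1$, so that $\trn M\le D^{-1/2}$ and $N|\bar Z|\le CD^{-1/2}$. For a good move, $w'_b-w_b$ is the $(b,\bar b)$ entry of
\[
 Z'-Z=R\Theta Z+Z\Theta R+R\Theta Z\Theta R,
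\]
apart from a correction at the four half-edges whose partners change. We bound the $\ell^1$ norm of $N\E'$ applied to each contribution.

The correction has norm $\lesssim\|Z_\Lambda\|$, so it contributes $\lesssim D^{-1/2}$ by \eqref{eq:Zloc}. By \eqref{eq:linear}, the two linear terms give
\[
 F(B_1M+MB_1^\top)F^\top+B_2MF^\top+FMB_2^\top .
\]
The first matrix has the same form as $Z$, so the definition of $K$ applies to it. The other two are bounded in trace norm. Together they contribute $\lesssim\chi KD^{-1/2}$.

For the quadratic term put $\Delta_2=2t^2(pp^\top+qq^\top)$, which equals $\Delta^2$ for a good move, and write
\[
 \Theta Z\Theta=\Theta(Z-\bar ZI)\Theta+\bar Z(\Theta^2-\Delta_2)+\bar Z\Delta_2 .
\]
Any $B$ supported on $\Lambda\times\Lambda$ satisfies $\sum_b|(RBR)_{b\bar b}|\lesssim D^{-1/2}\|B\|$, by \eqref{eq:basic} and Cauchy--Schwarz. We apply this to the first two terms. Using \eqref{eq:osc} and $\psi\le\sqrt D$, we have
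\begin{align*}
 N\E'\|\Theta(Z-\bar ZI)\Theta\|&\lesssim\osc(\diag Z)+\|w\|_1+\|Z\|_1/N\lesssim K,\\
 N|\bar Z|\,\E'\|\Theta^2-\Delta_2\|&\lesssim D^{-1/2}\E'\xi\lesssim\chi .
\end{align*}
For the third term, $N\E'\Delta_2=8t^2(I-J/N)$, and $\onevec$ is an eigenvector of $R$ with bounded eigenvalue. This term therefore contributes at most $CD^{-1/2}(1+N^{-1}\sum_b|(R^2)_{b\bar b}|)$.

None of these bounds depends on $M$. Taking expectations, and using \eqref{eq:chi} and Corollary~\ref{cor:powers}, proves \eqref{eq:drift}.
\end{proof}

\section{Many switchings}\label{sec:many}

Let $m\ge1$, and let $\sigma_k=(a_k\,c_k)$, $1\le k\le m+1$, be independent moves. Put
\[
 \pi=\sigma_m\cdots\sigma_1,\qquad\pi^+=\sigma_{m+1}\pi,\qquad\alpha=m/N,
\]
and write $\pi\cdot\iota=\pi\iota\pi^{-1}$. The matrix $M$ may now depend on the initial matching, but not on the moves.

\begin{lemma}[Transport]\label{lem:transport}
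Let $\alpha\le\eta^2\sqrt D$ with $\eta\le1$. Suppose that $\iota$ is uniform and that $(\iota,M)$ is independent of the moves. Then
\begin{align*}
 \E\bigl\|\E_\pi w(\pi\cdot\iota)-w(\iota)\bigr\|_1&\lesssim\eta^2\,\E K&&\text{if }\|M\|_D\le1,\\
 \E\|(F(\pi\cdot\iota)-F(\iota))M\|_F+\E\|Z(\pi\cdot\iota)-Z(\iota)\|_F&\lesssim\eta&&\text{if }\|M\|_F\le1 .
\end{align*}
The same bounds hold for $\pi^+$.
\end{lemma}

\begin{proof}
Every intermediate matching is uniform, so the first bound is a sum of $m$ copies of \eqref{eq:drift}. For the second, split each increment of $FM$ into its conditional mean and a martingale difference. By \eqref{eq:field}, the means sum to $\lesssim\eta^2$ in expected norm, and the martingale has second moment $\lesssim\eta^2$. The change in $Z$ is at most $C$ times the change in $FM$.
\end{proof}

We now compare the two views of the switched edges. The comparison will be applied to several matchings and scales together, so we state it in that form.

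Let $\omega=(\iota_1,\dots,\iota_\ell)$ be a random tuple of matchings, independent of the moves, whose law is invariant under simultaneous conjugation. Each $\iota_s$ is then uniform. For each $s$ fix a scale $D_s$, a number $\mu_s$, and a $2\times2$ matrix $B_s$ of norm at most $2$. Let $M_s$ be a symmetric matrix determined by $\omega$, with $\trn{M_s}\le\mu_s$. For any tuple $\omega'=(\iota'_s)$, compute $Z'_s$ from $\iota'_s$, $D_s$ and this same $M_s$. Put
\[
 f(\omega';a,c)=\sum_s\langle B_s,Z'_s[a,\iota'_sc]\rangle
\]
and
\[
 \Edge(\omega')=\sum_a|f(\omega';a,a)|,\qquad\Pair(\omega')=\frac1N\sum_{a,c}|f(\omega';a,c)| .
\]
Thus $\Edge$ sums over the edges of the graph, while $\Pair$ is the corresponding average over all pairs of half-edges.

\begin{lemma}[Edges resemble independent pairs]\label{lem:mix}
If $\alpha\le\sqrt{D_s}$ for all $s$, then
\[
 \bigl|\E\Edge(\pi\cdot\omega)-\E\Pair(\pi^+\cdot\omega)\bigr|\lesssim\alpha^{-1}\sum_sD_s\mu_s .
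\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:cavity} to the last move. It shows that $\E\Edge(\pi\cdot\omega)$ differs from
\begin{equation}\label{eq:last}
 N\,\E|f(\pi^+\cdot\omega;a_{m+1},c_{m+1})|
\end{equation}
by $\lesssim\sum_s\sqrt{D_s}\mu_s$, which is within the allowed error.

Any move can be made the last one by conjugation. Put $\beta_k=\sigma_{m+1}\cdots\sigma_{k+1}$, with $\beta_{m+1}$ the identity, and let $(\hat a_k,\hat c_k)=(\beta_ka_k,\beta_kc_k)$. This pair is uniform and independent of all moves other than the $k$-th. It follows that the $m+1$ pairs $(\hat a_k,\hat c_k)$ are independent. Moreover,
\[
 \pi^+=(\hat a_k\,\hat c_k)\,\beta_k\sigma_{k-1}\cdots\sigma_1,
\]
so $(\pi^+,\hat a_k,\hat c_k)$ has the same law for every $k$. Since the matrices $M_s$ depend only on $\omega$, the quantity \eqref{eq:last} equals
\[
 \E\,\frac N{m+1}\sum_{k=1}^{m+1}|f(\pi^+\cdot\omega;\hat a_k,\hat c_k)| .
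\]

By invariance, $\omega^+=\pi^+\cdot\omega$ is independent of all the moves. Condition on $\omega^+$. The pairs remain independent and uniform, but the matrices $M_s$ now depend on them. We therefore take a supremum over all $M_s$ with $\trn{M_s}\le\mu_s$.

Write $f(\omega^+;a,c)=\sum_s\langle M_s,T_s(a,c)\rangle$. By the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT91}, the expected supremum of the difference between the empirical sum and $\Pair(\omega^+)$ is at most
\[
 \frac{4N}{m+1}\sum_s\mu_s\,\E\Bigl\|\sum_k\epsilon_kT_s(\hat a_k,\hat c_k)\Bigr\|,
\]
where the $\epsilon_k$ are independent signs.

Let $u_a$ denote the rows of the matrix $F$ belonging to the index $s$, and let $b$ be the partner of $c$. Then $T_s(a,c)$ is a bounded linear combination of $u_au_a^\top$, $u_au_b^\top$, $u_bu_b^\top$ and $F^\top F/N$. By \eqref{eq:F},
\[
 \|T_s\|\lesssim D_s^{3/2},\qquad\|\E T_sT_s^\top\|+\|\E T_s^\top T_s\|\lesssim D_s^{3/2}/N .
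\]
The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} bounds the expected norm of a sum of independent centred matrices of order $n$ by $C(\sqrt{v\log n}+r\log n)$. Here $v$ is the norm of the total variance and $r$ bounds each summand. The coefficient of $\mu_s$ above is therefore
\[
 \lesssim\alpha^{-1}\bigl(\sqrt\alpha\,D_s^{3/4}+D_s^{3/2}\bigr)\le2D_s/\alpha .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
At every scale, $\E K\lesssim1$.
\end{proposition}

\begin{proof}
Fix a small $\beta>0$, and put $\eta=n^{-\beta}$ and $m=\lfloor\eta^2N\sqrt D\rfloor$. Let $M$ attain the maximum defining $K(\iota)$. Lemma~\ref{lem:transport} and Jensen's inequality give
\[
 \E K\le1+\E\|w(\pi\cdot\iota)\|_1+n^{o(1)}\eta^2\,\E K .
\]
Apply Lemma~\ref{lem:mix} with $\ell=1$ and with $B_1$ selecting the off-diagonal entry. Then $\Edge=\|w\|_1$ and $\Pair\le\|Z\|_F\le C$, so $\E\|w(\pi\cdot\iota)\|_1\lesssim\eta^{-2}$. The last term in the display is at most $\frac12\E K$ for large $n$. Hence $\E K\lesssim n^{2\beta}$, and $\beta$ was arbitrary.
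\end{proof}

Jensen's inequality is enough for an upper bound on $w$. For a lower bound we need $w$ itself to persist under the moves, and not only its conditional mean. This follows by running a second sequence of moves on the old and new graphs together.

\begin{lemma}[Persistence]\label{lem:persist}
Let $\alpha\le\eta^2\sqrt D$ with $\eta\le1$. Let $M$ be determined by $\iota$, with $\|M\|_F\le1/\eta$ and $\trn M\le2\alpha/D$. Then $\E\|w(\pi\cdot\iota)-w(\iota)\|_1\lesssim1$.
\end{lemma}

\begin{proof}
Let $(\vartheta,\vartheta^+)$ be an independent copy of $(\pi,\pi^+)$. We have $\|M\|_D\le3/\eta$. Apply Lemma~\ref{lem:transport} and Proposition~\ref{prop:upper} to the moves $\vartheta$, starting once from $\iota$ and once from $\pi\cdot\iota$. With Jensen's inequality, this gives
\[
 \E\|w(\pi\cdot\iota)-w(\iota)\|_1\le\E\|w(\vartheta\pi\cdot\iota)-w(\vartheta\cdot\iota)\|_1+n^{o(1)} .
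\]
The law of $\pi$ is invariant under conjugation, and hence so is the law of $\omega=(\pi\cdot\iota,\iota)$. Apply Lemma~\ref{lem:mix} to $\omega$ and $\vartheta$, with $B_1=-B_2$ selecting the off-diagonal entry. Writing $\jmath=\vartheta^+\cdot\iota$ and $\jmath'=\vartheta^+\pi\cdot\iota$, we find that the last expectation is at most
\[
 \E\|Z(\jmath')-Z(\jmath)\|_F+\E\|Z(\jmath)(\jmath'-\jmath)\|_F+n^{o(1)} .
\]

Now $\jmath'=\tilde\pi\cdot\jmath$, where $\tilde\pi=\vartheta^+\pi(\vartheta^+)^{-1}$ has the law of $\pi$ and is independent of $(\jmath,M)$. So the first term is $\lesssim1$ by Lemma~\ref{lem:transport}. The matrix $\jmath'-\jmath$ has norm at most $2$ and is supported on the half-edges whose partners change. Given $(\jmath,M)$, each half-edge is in this set with probability at most $4\alpha$. The second term is therefore at most $C\sqrt\alpha/\eta\le C$.
\end{proof}

\section{The diagonal equations}\label{sec:diag}

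We can now show that a matrix near the spectral edge with a nearly constant diagonal has small Frobenius norm. Lemma~\ref{lem:mix} controls sums of absolute entries, so we first need a way to pass from $\ell^1$ to $\ell^2$.

\begin{lemma}\label{lem:spread}
Fix a small $\delta>0$. Outside an event of probability $\lesssim n^{-\delta/6}$, every matching in $\Omega$ satisfies
\begin{equation}\label{eq:spread}
 \|T\|_F\le Cn^{3\delta}\bigl(\|T\|_1/n+\|HT\|_F\bigr)
\end{equation}
for all symmetric matrices $T$ of order $n$.
\end{lemma}

\begin{proof}
Choose a scale $D\in[n^{-\delta},2n^{-\delta}]$. We claim that, outside an event of the stated probability,
\begin{equation}\label{eq:flat}
 \|x\|\le n^{\delta-1/2}\|x\|_1\qquad\text{whenever }P_Dx=x .
\end{equation}
Put $\eta=D^{1/6}$ and $m=\lfloor\eta^2N\sqrt D\rfloor$, so that $\alpha/D$ is comparable to $1/\eta$. If $\iota\in\Omega$ has a counterexample $x$, choose $M$ with $Y=xx^\top$. Normalize it so that $\|x\|^2=c/\eta$, where $c>0$ is a constant small enough for Lemma~\ref{lem:persist} to apply. For all other $\iota$ take $M=0$.

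Lemmas~\ref{lem:persist}, \ref{lem:mix} and~\ref{lem:transport}, applied in that order, give
\[
 \E\|w(\iota)\|_1\lesssim1+\E\|w(\pi\cdot\iota)\|_1
 \lesssim1+\frac{\E\|Z(\pi^+\cdot\iota)\|_1}N\lesssim1+\frac{\E\|Z(\iota)\|_1}N .
\]
For a counterexample, $\|Z\|_1/N=\|\Phi x\|_1^2/N\le Cn^{-2\delta}/\eta\le C$. By \eqref{eq:osc}, it follows that $\E\osc(\diag Y)\lesssim1$. On the other hand, with $s=\|x\|/\sqrt n$, a counterexample has
\[
 \osc(\diag Y)=\sum_i|x_i^2-s^2|\ge\sum_is(s-|x_i|)\ge(1-n^{-\delta})c/\eta .
\]
Markov's inequality proves the claim.

For arbitrary $x$ we have $\|(I-P_D)x\|\le n^\delta\|Hx\|$. Applying \eqref{eq:flat} to $P_Dx$ gives
\[
 \|x\|\le n^{\delta-1/2}\|x\|_1+2n^{2\delta}\|Hx\| .
\]
Take $x=Tg$ with $g$ standard Gaussian, and average over $g$. We obtain
\[
 \|T\|_F\le Cn^{\delta-1/2}\sum_i\|Te_i\|+Cn^{2\delta}\|HT\|_F .
\]
Applying the vector inequality to each column $Te_i$ now gives \eqref{eq:spread}.
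\end{proof}

\begin{proposition}\label{prop:lower}
Fix a small $\beta>0$ and put $\eta=n^{-\beta}$. Outside an event of probability $o(1)$, every matching in $\Omega$ has the following property. Let $\tau$ be a scale. For each scale $D\ge\tau$, let $M_D$ be a symmetric matrix and let $Y_D=D^2\Gamma M_D\Gamma$, with $\Gamma$ taken at that scale. Then $T=\sum_DY_D$ satisfies
\begin{equation}\label{eq:lower}
 \|T\|_F\le\eta^{-1/2}\Bigl[\osc(\diag T)
 +\max_D\Bigl(\eta\|M_D\|_F+\frac{D}{\eta^2\sqrt\tau}\trn{M_D}\Bigr)\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
There are $O(\log n)$ scales, so it suffices to prove a polynomially small failure probability for each $\tau$. Put $m=\lfloor\eta^2N\sqrt\tau\rfloor$. If $\iota\in\Omega$ has a counterexample, choose one for which the bracket in \eqref{eq:lower} equals one. Otherwise take all $M_D=0$. Each $M_D$ then satisfies the hypotheses of Lemma~\ref{lem:persist}, and $\sqrt D\trn{M_D}\le1$. We attach a subscript $D$ to all quantities formed at scale $D$. Sums over scales cost only a factor $n^{o(1)}$.

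\smallskip
\noindent\emph{1. The diagonal stays nearly constant.}
By \eqref{eq:poincare} and \eqref{eq:laplace}, $\|S^\top\sum_Dw_D(\iota)\|_1\lesssim1$. Lemma~\ref{lem:persist} gives the same bound in expectation at $\pi\cdot\iota$. Using \eqref{eq:laplace} and \eqref{eq:poincare} in the new graph, we get
\[
 \E\osc\bigl(\diag T(\pi\cdot\iota)\bigr)\lesssim1 .
\]

Apply Lemma~\ref{lem:mix} with one copy of $\iota$ for each scale, and with $B_D=(1,-t_D)^\top(1,-t_D)$. By \eqref{eq:YZ}, for $a$ at $i$,
\[
 f(\,\cdot\,;a,a)=T_{ii}-\sum_D(1+t_D^2)\bar Z_D .
\]
The sum of these numbers over $a$ is $-2\sum_Dt_D\sum_a(w_D)_a$, which is $\lesssim1$ in absolute value by \eqref{eq:laplace}. Hence $\E\Edge(\pi\cdot\iota)\lesssim1$, and the lemma gives
\begin{equation}\label{eq:pairsmall}
 \E\Pair(\pi^+\cdot\iota)\lesssim1 .
\end{equation}

\smallskip
\noindent\emph{2. Independent pairs control all entries.}
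Evaluate everything at $\pi^+\cdot\iota$, and suppose that this matching lies in $\Omega$. Let $Q=\sum_Dt_DZ_D$. Then $N\Pair$ is the sum of the absolute entries of an array of the form $g_a+h_b-2Q_{ab}$. Subtracting row and column means removes $g$ and $h$, and increases this sum by at most a factor four. The same operation changes $Q$ by at most $C\sum_DD\trn{M_D}\lesssim1$ in Frobenius norm, by the last bound in \eqref{eq:F}. Therefore $\|Q\|_1/N\lesssim1+\Pair$.

Since $S=\Sigma_D\Phi_D$ and $|t_D-t_0|\le C\sqrt D$, the matrices $(I-t_0\iota)Q(I-t_0\iota)$ and $t_0STS^\top$ differ by at most $C\sum_D\sqrt D\trn{M_D}$ in Frobenius norm. Consequently,
\begin{equation}\label{eq:entries}
 \|T\|_1/n\lesssim1+\Pair,\qquad\|HT\|_F\le C\sum_DD\trn{M_D}\lesssim1 .
\end{equation}

\smallskip
\noindent\emph{3. Returning to the original graph.}
By \eqref{eq:kappa}, the probability that $\iota\in\Omega$ and $\pi^+\cdot\iota\notin\Omega$ is $\lesssim\alpha\le\eta^2$. When both matchings lie in $\Omega$, the last identity in \eqref{eq:bass} shows that the change in $D\Gamma$ is $S^\top/(d-1)$ times the change in $F$. By Lemma~\ref{lem:transport}, the expectation of $\|T(\pi^+\cdot\iota)-T(\iota)\|_F$ on this event is $\lesssim1$.

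Take $\delta=\beta/10$. By \eqref{eq:pairsmall} and Markov's inequality, this difference and $\Pair(\pi^+\cdot\iota)$ are both at most $n^\delta$, outside an event of polynomially small probability. The matching $\pi^+\cdot\iota$ is uniform, so we may also assume that it satisfies \eqref{eq:spread}. Then \eqref{eq:entries} gives $\|T(\iota)\|_F\lesssim n^{4\delta}$. For large $n$ this is less than $\eta^{-1/2}$, which a counterexample must exceed. So counterexamples have polynomially small probability.
\end{proof}

\begin{remark}
Fix $\varepsilon>0$. Propositions~\ref{prop:upper} and~\ref{prop:lower} give a two-sided equidistribution statement, valid with probability tending to one. For every scale $D$ and \emph{every} subspace of the range of $P_D$ of dimension $1\le k\le n^{-\varepsilon}/D$, the orthogonal projector $P$ onto that subspace satisfies
\[
 \sum_i\Bigl|\frac{P_{ii}}k-\frac1n\Bigr|=k^{-1/2}n^{o(1)} .
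\]
Up to the factor $n^{o(1)}$, this is the value for a uniformly random subspace.
\end{remark}

\section{The optimal rank}\label{sec:proofs}

It remains to apply the two propositions to a feasible matrix. Such a matrix has components at every scale. We split each component into a part of small Frobenius norm, handled by Proposition~\ref{prop:upper}, and a part of small trace norm, handled by Proposition~\ref{prop:lower}. Conditioning on simplicity increases probabilities by at most a constant factor, so we may assume that $\iota\in\Omega$ and discard events of probability $o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Fix $\beta>0$ small in terms of $\varepsilon$, and put $\eta=n^{-\beta}$. We may assume \eqref{eq:lower}. By Proposition~\ref{prop:upper} and Markov's inequality, we may also assume that $K\le\eta^{-1/4}$ at every scale. We first show that every $X\in\Ell_n$ satisfies
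\begin{equation}\label{eq:frob}
 \|X\|_F^2\le2\eta^{-8}\,n\max\{\langle H,X\rangle,n^{3/5}\}.
\end{equation}
Let $\tau$ be the least scale with $\langle H,X\rangle\le n\tau$. If there is none, \eqref{eq:frob} follows from $\|X\|_F\le n$.

\smallskip
\noindent\emph{1. Decomposition by scale.}
Write $X=UU^\top$. Since $H+\tau I\succeq0$, we have $\|(I-P_D)U\|_F^2\le2n\tau/D$. Put
\[
 X_\tau=P_\tau XP_\tau,\qquad X_D=P_DXP_D-P_{D/2}XP_{D/2}\quad(D>\tau).
\]
The largest scale is at least $D_0/2$, so $\trn{X-\sum_DX_D}\le Cn\sqrt\tau$.

Each $X_D$ is a sum of at most two matrices of the form $U_1U_2^\top$ or $U_2U_1^\top$. Here $U_1$ and $U_2$ are spectral projections of $U$, and $\|U_2\|_F^2\le4n\tau/D$. In particular, $\trn{X_D}\le Cn\sqrt{\tau/D}$. The $k$-th singular values satisfy
\[
 s_k(U_1)^2\le\|X\|_F/\sqrt k,\qquad s_k(U_2)^2\le4n\tau/(Dk).
\]
Weyl's inequalities for sums and products give
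\[
 s_k(X_D)\le Cb_Dk^{-3/4},\qquad b_D=\bigl(\|X\|_F\,n\tau/D\bigr)^{1/2}.
\]

Let $Y_D$ be the part of $X_D$ carried by its $j$ eigenvalues of largest absolute value, where $j=\lfloor(b_D/(\eta\|X\|_F))^4\rfloor$. If $j\ge n$, take $Y_D=X_D$. Then $Y_D=P_DY_DP_D$ and $\|Y_D\|_F\le2\|X\|_F$. Moreover,
\begin{equation}\label{eq:split}
 \trn{Y_D}\le Cb_Dj^{1/4}\le\frac{Cn\tau}{\eta D},\qquad
 \|X_D-Y_D\|_F\le\frac{Cb_D}{(j+1)^{1/4}}\le C\eta\|X\|_F .
\end{equation}

\smallskip
\noindent\emph{2. Using the diagonal equations.}
Let $T=\sum_DY_D$. The parameter $M$ representing $X_D-Y_D$ at scale $D$ satisfies $\|M\|_D\le C(\eta\|X\|_F+n\sqrt\tau)$. Since $\diag X$ is constant, \eqref{eq:osc} and the bound on $K$ give
\[
 \osc(\diag T)=\osc(\diag(X-T))\lesssim\eta^{-1/4}\bigl(\eta\|X\|_F+n\sqrt\tau\bigr).
\]
By \eqref{eq:split}, the maximum in \eqref{eq:lower} is at most $C(\eta\|X\|_F+\eta^{-3}n\sqrt\tau)$. Hence
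\[
 \|X\|_F\le\|T\|_F+\|X-T\|_F\lesssim\eta^{1/4}\|X\|_F+\eta^{-7/2}n\sqrt\tau .
\]
For large $n$ this gives $\|X\|_F\le\eta^{-4}n\sqrt\tau$, which implies \eqref{eq:frob}.

\smallskip
\noindent\emph{3. Counting eigenvalues.}
Let $g=\max\{\langle H,X\rangle/n,\,n^{-1/2}\}$. Since $H+gI\succeq0$, we have $\tr(P_{3g}X)\ge n/2$. By \eqref{eq:count} and Cauchy--Schwarz,
\begin{equation}\label{eq:froblow}
 \|X\|_F^2\ge C^{-1}ng^{-3/2}.
\end{equation}
Comparing this with \eqref{eq:frob} gives $g\ge\eta^6n^{-2/5}$. For small $\beta$ this exceeds $n^{-1/2}$, so $\langle H,X\rangle\ge\eta^6n^{3/5}$. Substituting in \eqref{eq:frob} gives $\|X\|_F^2\le2\eta^{-14}n\langle H,X\rangle$. The theorem follows on taking $\beta<\varepsilon/15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
A matrix $X\in\Ell_n$ of rank at most $k$ has $\|X\|_F^2\ge n^2/k$. So the lower bound follows from Theorem~\ref{thm:ineq}, applied with $\varepsilon/2$.

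For the upper bound we normalize a power of the resolvent, as in \cite{BN26}. Let $D=n^{-2/5}$ and $H_D=H+DI\succ0$. Given a matrix $U$ with rows $u_i$, let $\hat U$ be obtained by replacing each row by a nearest unit vector. The triangle inequality for $\|H_D^{1/2}\,\cdot\,\|_F$ gives
\begin{equation}\label{eq:normalize}
 \langle H_D,\hat U\hat U^\top\rangle\le2\langle H_D,UU^\top\rangle+C\sum_i(\|u_i\|^2-1)^2 .
\end{equation}
Take $UU^\top=H_D^{-3}/s_3$, where $s_3\asymp D^{-3/2}$ is as in Corollary~\ref{cor:powers}. By \eqref{eq:basic}, the first term on the right is $\lesssim nD$. By the corollary, the second has expectation $\lesssim n\psi^2/D=nD$ on $\Omega$. Thus, with probability tending to one, $\langle H_D,\hat U\hat U^\top\rangle\le n^{3/5+\varepsilon/2}$.

Fix such a graph. Apply \eqref{eq:normalize} again to $\hat U\Xi/\sqrt k$, where $\Xi$ is an $n\times k$ standard Gaussian matrix. The right side has mean at most $2n^{3/5+\varepsilon/2}+Cn/k$. Some choice of $\Xi$ therefore gives a feasible matrix of rank at most $k$ with the required value.
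\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Apply the two theorems just proved with $\varepsilon$ tending to zero slowly. Every optimum $X$ then has $\langle H,X\rangle=n^{3/5+o(1)}$. Theorem~\ref{thm:ineq} and \eqref{eq:froblow} give $\|X\|_F^2=n^{8/5+o(1)}$. This is the assertion about the effective dimension, and it implies the bound on the rank.

The $\lfloor n^{2/5-\varepsilon}\rfloor$ largest eigenvalues of $X$ sum to at most $n^{1/5-\varepsilon/2}\|X\|_F\lesssim n^{1-\varepsilon/2}$. For the other sum, take $s=cn^{-2/5+2\varepsilon/3}$ with $c>0$ a small constant. Then $\rank P_s\le n^{2/5+\varepsilon}$ by \eqref{eq:count}, and so
\[
 \sum_{k>n^{2/5+\varepsilon}}x_k\le\tr\bigl((I-P_s)X\bigr)\le\frac{\langle H+n^{-2/5}I,X\rangle}s\lesssim n^{1-2\varepsilon/3}.\qedhere
\]
\end{proof}

Our estimates control norms, and cannot distinguish a very small eigenvalue of an optimum from a zero eigenvalue. The exact rank therefore remains between $n^{2/5-o(1)}$ and the Barvinok--Pataki bound. We expect the lower bound to be the truth.

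\begin{conjecture}
For every fixed $d\ge3$, a random $d$-regular graph satisfies $\rho(G)\le n^{2/5+o(1)}$ with probability tending to one.
\end{conjecture}

By complementary slackness, it would be enough to bound the nullity of the optimal dual slack matrix. The main obstacle we see is to exclude a sparse set of vertices with atypical dual multipliers, which could create localized null vectors.

\end{document}
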